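# The sharp sample size threshold of seamless-$L_0$ coordinate descent, and its optimality among working-set algorithms, in the Gaussian accelerated failure time model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Estimators with the seamless-$L_0$ (SELO) penalty are computed by cyclic coordinate descent. We determine, with the exact constant, how many observations this algorithm needs to select $k$ relevant covariates out of $p$. We assume independent standard normal covariates, normal errors, $k\le p^{1-c}$, and that the threshold is of larger order than $k+\log p$. Without censoring, any noise level is allowed. Under independent right censoring with unknown law, we impute the response before each sweep, and assume a nonvanishing fraction of observed failures and a noise level that is at most of the order of the smallest nonzero coefficient and not superpolynomially small. The threshold is the larger of an information-theoretic term and $2k_*\log(p/k)$, where $k_*$ is an explicit function of the coefficient magnitudes, the noise level and the censoring law. Above it, a suitable warm-started path reaches the true model. Below it, for a randomly placed support, every working-set algorithm fails if it admits $o(k_*)$ covariates at a time and $kp^{o(1)}$ in total, whatever its loss, penalty or running time. This lower bound uses no complexity assumption.

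**Keywords:** variable selection; AFT model; seamless $L_0$; coordinate descent; sharp threshold

**Mathematics Subject Classification:** 62J07, 62N02, 68Q17

## 1. Introduction

Survival studies often record far more covariates than subjects, and the first task is to find the few that affect the failure time. The accelerated failure time (AFT) model makes this a sparse linear regression problem with a censored response [4, 14]. Penalties close to $L_0$ are attractive here because they hardly shrink large coefficients. They also create many local minima, so the selected model depends on the algorithm.

Dicker et al. [6] introduced the SELO penalty together with a coordinate descent algorithm. Xu and Wang [23] carried both to the AFT model. In simulations with normal covariates, normal errors and independent censoring, they found that SELO selects the true model more often than the Lasso, SCAD and MCP. Their theory concerns a local minimizer when $p/n\to0$, and they left $p\gg n$ for future work. This raises two questions: how many subjects does the algorithm itself need, and could another penalty or search rule manage with fewer?

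For uncensored Gaussian designs, such questions have sharp answers for $L_1$ methods. The Lasso needs $2k\log(p-k)$ observations to select $k$ covariates [22], and noiseless basis pursuit needs about $2k\log(p/k)$ [7], whatever the coefficient magnitudes. Orthogonal matching pursuit succeeds with $2k\log(p-k)$ observations at high signal-to-noise ratio [9]. Guarantees for nonconvex algorithms, including pathwise coordinate methods [24] and $L_0$ methods for the AFT model [8], rest on sparse eigenvalue or coherence conditions and do not identify the constant. Experiments [13] and replica calculations [16] indicate that nonconvex methods can do better than $L_1$.

The closest results concern other algorithms. Without censoring, the dependence on the magnitudes found below also appears in the successive decoding of sparse superposition codes [15] and in the state evolution of Bayesian approximate message passing [20]. Both methods use knowledge of the magnitudes. The information-theoretic part of our threshold is known for equal magnitudes [12, 17]. Existing algorithmic obstructions include an overlap gap for the least squares landscape, with an unspecified constant [11], low-degree bounds for detection [1], and bounds for a fixed number of first-order iterations in proportional dimension [5].

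This article answers both questions in the Gaussian model, under the conditions of Section 3. We find an explicit sample size $n_*$ above which SELO coordinate descent selects the true model. Below $n_*$, no working-set algorithm with a moderate budget does so. This class contains coordinate descent with any penalty, stepwise regression, and searches that are exhaustive over large blocks of covariates. To our knowledge, neither the constant for coordinate descent nor the matching bound for this class was known, even without censoring.

Section 2 describes the algorithm and the class of competitors. Section 3 states the results, Section 4 evaluates the threshold in examples, and Section 5 concludes. The proofs are in the Supplementary.

## 2. SELO estimation in the AFT model

The log failure times satisfy
$$T_i=\alpha+X_i\beta+\sigma\varepsilon_i,\qquad i=1,\dots,n. \tag{2.1}$$
We observe $X_i$, $Y_i=\min(T_i,C_i)$ and $\delta_i=1\{T_i\le C_i\}$. The $n\times p$ matrix $X$ has rows $X_i$ and columns $X^j$. Let $A=\{j:\beta_j\ne0\}$ and $k=|A|$, and let $\mu_1\le\dots\le\mu_k$ be the nonzero values of $|\beta_j|$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $h=\phi/(1-\Phi)$ for the hazard.

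For a working response $z\in\mathbb R^n$, the objective is
$$Q(b)=\frac1{2n}\|z-Xb\|^2+\sum_{j=1}^pP_{\lambda,\tau}(b_j),\qquad P_{\lambda,\tau}(x)=\frac{\lambda}{\log2}\log\Big(1+\frac{|x|}{|x|+\tau}\Big). \tag{2.2}$$
The value $\tau=0$ stands for the penalty $\lambda1\{x\neq0\}$. We write $\lambda=t^2/2$ and call $t$ the level.

Without censoring we take $z=Y$, which gives the usual algorithm. With censoring we replace the Kaplan–Meier weights of [23] by a rescaled version of the imputation in [4, 19]. Given the current $b$, fit the censored normal regression $T_i\sim N(a_0+a_1X_ib,\ s^2)$ by maximum likelihood, omitting $a_1$ if $b=0$. Put
$$\psi_i(e)=\delta_ie+(1-\delta_i)h(e),\qquad \hat e_i=\frac{Y_i-\hat a_0-\hat a_1X_ib}{\hat s},\qquad z_i=\hat a_1X_ib+\frac{\hat s\,\psi_i(\hat e_i)}{n^{-1}\sum_l\psi_l'(\hat e_l)}. \tag{2.3}$$
If the fit does not exist, set $z=Y$.

**Algorithm (SELO coordinate descent with levels $t_1\ge\dots\ge t_M>0$)**

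- Step 1. Set $b=0$ and $\ell=1$.
- Step 2. Compute $z$ from $b$, and set $\lambda=t_\ell^2/2$.
- Step 3 (one sweep). For $j=1,\dots,p$, replace $b_j$ by a global minimizer of $Q$ in that coordinate. Stop if more than $n$ coefficients are nonzero.
- Step 4. If $\ell<M$, increase $\ell$ and go to Step 2. Otherwise return $\hat\beta=b$.

Our class of competitors is modeled on the priority algorithms of [3].

**Definition 2.1.** A *working-set algorithm* with block size $q$ and budget $N$ keeps a set $W$ of admitted covariates, initially empty. At each step it assigns a score in $[-\infty,\infty)$ to every nonempty $J\subset W^c$ with $|J|\le q$ and $|W|+|J|\le N$. The score is any measurable function of $J$ and its columns, the previously admitted blocks and their columns, all the $(Y_i,\delta_i)$, and a random seed. A block with the highest score is admitted, with ties broken by a fixed order. The algorithm stops when no score is finite, and it selects a subset of $W$.

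Computation is unrestricted. The scores may use $\alpha$, $\sigma$, the censoring law and the list of coefficient values. Covariates may leave and re-enter the fitted model freely, since only first entries count against the budget.

Coordinate descent from zero is a working-set algorithm with $q=1$, for any separable penalty. To see this, run it on $W$ alone, and give $j\notin W$ the score minus the first time at which its update would be nonzero. The same construction covers forward–backward regression, orthogonal matching pursuit and local search by block exchanges. Algorithms in which all columns influence the iterates, such as approximate message passing, are not covered.

## 3. Theoretical properties

Define
$$V(u)=\sigma^2+\sum_{j:|\beta_j|\le u}\beta_j^2,\qquad V_\infty=\sigma^2+\|\beta\|^2.$$
Thus $V(u)$ is the variance left once the coefficients larger than $u$ have been found. Let $\iota(x)=\Phi(x)+\phi(x)\{h(x)-x\}$, with $\iota(\infty)=1$. For $0<v\le V_\infty$ and $Z\sim N(0,1)$ independent of $C$, put
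$$I(v)=E\,\iota\Big(\frac{C-\alpha-Z\sqrt{V_\infty-v}}{\sqrt v}\Big),\qquad w(v)=\frac v{I(v)},\qquad w(0)=0.$$
The number $I(v)$ is the fraction of the Fisher information for location that survives censoring when the unexplained variance is $v$. Without censoring, $w(v)=v$. The effective sparsity and the threshold are
$$k_*=\max_{j\le k}\frac{w(V(\mu_j))}{\mu_j^2},\qquad n_*=\max(n_1,n_2), \tag{3.1}$$
where
$$n_1=2k_*\log\frac pk,\qquad n_2=2\sigma^2\max_{j\le k}\frac{(\sqrt{\log p}+\sqrt{\log j})^2}{\mu_j^2}.$$

Limits are taken as $p\to\infty$, and all parameters may depend on $p$. For fixed $c_0\in(0,1)$ and $K_0>0$, we assume the following.

**(A1)** The $X_{ij}$ and $\varepsilon_i$ are independent standard normal. The $C_i\in(-\infty,\infty]$ are i.i.d. and independent of them, and $P(\delta_i=1)\ge c_0$.

**(A2)** $1\le k\le p^{1-c_0}$.

**(A3)** $(k+\log p)/n_1\to0$.

**(A4)** Either (a) there is no censoring, $\alpha=0$, $\sigma\ge0$ is arbitrary and $z=Y$; or (b) $p^{-K_0}\|\beta\|\le\sigma\le K_0\mu_1$ and $z$ is given by (2.3).

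Condition (A1) covers the simulation model of [23], and it does not require follow-up to cover the support of $T$. Condition (A3) holds, for example, if $k\to\infty$ and $k_*/k$ is bounded below. It excludes magnitudes that decay geometrically at a fixed rate with negligible noise. In case (a), centering removes an unknown intercept at the cost of one observation.

The final level must lie between
$$t^-=\sigma\sqrt{2\log p/n}\qquad\text{and}\qquad t^+=\min_{j\le k}\big\{\mu_j-\sigma\sqrt{2\log j/n}\big\}.$$

**Theorem 3.1.** *Assume (A1)–(A4). Fix $\gamma\in(0,1)$ and $0<\eta\le\gamma/20$, and let $n\ge(1+\gamma)n_*$. Suppose that $M=p^{o(1)}$, $t_1\ge(1-2\eta)\mu_k$ and $t_{\ell+1}\ge(1-2\eta)t_\ell$. Suppose that the last $\lceil\log n\rceil$ levels equal a number $t_*>0$ with*
$$(1+\eta)t^-\le t_*\le(1-\eta)t^+, \tag{3.2}$$
*and that $t_*\ge\eta\mu_1$ in case (b). Let $0\le\tau\le t_*/\sqrt n$. Then, with probability tending to one,*

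*(i) $\{j:\hat\beta_j\ne0\}=A$, and at most $k/\log p$ irrelevant coefficients are ever nonzero;*

*(ii) in case (a), $\|\hat\beta-\beta^\circ\|\le K\tau\sqrt k+t_*/n$, where $\beta^\circ$ is the least squares estimator on $A$ and $K$ is a constant.*

The condition $n\ge(1+\gamma)n_2$ gives $t^+\ge\sqrt{1+\gamma}\,t^-$, so a geometric grid with ratio $1-2\eta$ contains an admissible $t_*$. A path that starts high enough and makes $\lceil\log n\rceil$ sweeps at each grid point therefore passes through the true model, provided that $n$ and $t_1/\mu_1$ are polynomial in $p$. For equal magnitudes and $\sigma=O(\mu_1)$, a single level suffices, which is the cold start used in [23].

**Theorem 3.2.** *Assume (A1)–(A3), and permute the coordinates of $\beta$ uniformly at random. Let $u=\mu_j$ attain the maximum defining $k_*$, and let $B=\{l\in A:|\beta_l|\le u\}$. Fix $\gamma,c_1\in(0,1)$, and consider a working-set algorithm with $q=o(k_*)$ and $N\le p^{1-c_1}$. If*
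$$n\le2(1-\gamma)k_*\log(p/N),$$
*then, with probability tending to one, it admits fewer than $kp^{-\gamma^3c_1/6}$ members of $B$.*

For equal magnitudes $B=A$, so the algorithm misses almost every relevant covariate.

**Theorem 3.3.** *Assume (A1)–(A4), and permute the coordinates of $\beta$ uniformly at random. Fix $\gamma\in(0,1)$, let $n\le(1-\gamma)n_*$, and put $c=\gamma c_0/2$. Then every working-set algorithm with $q=o(k_*)$ and $N\le kp^{c}$ selects $A$ with probability tending to zero. The same holds for the algorithm of Section 2 with any levels, any separable penalty and at most $p^{c/2}$ sweeps.*

Theorems 3.1 and 3.3 show that $n_*$ is the threshold both of SELO coordinate descent and of the whole class. The term $n_1$ is an algorithmic barrier: without noise or censoring, exhaustive search identifies $A$ from $k+1$ observations. Even so, searching all blocks of size $o(k_*)$ at every step does not improve the constant.

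## 4. Numerical values of the threshold

The entries below are limits computed from (3.1), not simulation results.

### 4.1. Unequal coefficients

Suppose there is no censoring, $\mu_j=j^a\mu_1$ for a fixed $a\ge0$, and $\sigma=O(\mu_1)$. Then $k_*\sim k/(2a+1)$. Table 1 compares the threshold with that of the Lasso [22]. For $k=p^{1/2}$ and $a=1$, SELO needs one sixth as many observations.

**Table 1.** Limiting threshold for exact selection, divided by $k\log p$.

| Method | $k=p^{1/4}$ | $k=p^{1/2}$ | $k=p^{3/4}$ |
|---|---|---|---|
| Lasso, any $a$ | 2 | 2 | 2 |
| SELO, $a=0$ | 3/2 | 1 | 1/2 |
| SELO, $a=1$ | 1/2 | 1/3 | 1/6 |
| SELO, $a=2$ | 3/10 | 1/5 | 1/10 |

### 4.2. The cost of censoring

Take equal magnitudes in case (b), and end follow-up at a fixed time that censors a fraction $\pi$ of the subjects. Then $k_*\sim k/\iota(\Phi^{-1}(1-\pi))$. Censoring half of the failure times raises the required sample size by only 22%.

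**Table 2.** Factor by which censoring multiplies the threshold.

| Censoring rate | 25% | 40% | 50% | 75% |
|---|---|---|---|---|
| Factor | 1.06 | 1.14 | 1.22 | 1.67 |

## 5. Conclusions

In the Gaussian AFT model, under (A1)–(A4), SELO coordinate descent has the sharp threshold (3.1). It benefits from unequal coefficient magnitudes, which the Lasso threshold does not. Within the stated budget, no working-set algorithm improves its constant.

The constants rely on independent normal covariates and normal errors. Theorem 3.1 locates the true model on the path, but we have not analyzed a data-driven choice of $t_*$ or the Kaplan–Meier weighted loss. The lower bound does not cover unlimited budgets or arbitrary polynomial-time algorithms.

## Supplementary

Write $L=\log(p/k)$, so that $c_0\log p\le L\le\log p$. The letters $K$ and $c'$ denote positive constants that depend only on the fixed constants in the statements. All $o(1)$ terms are uniform over the sets, vectors and sweeps considered. We use Bernstein's inequality in the following form: a mean of $n$ i.i.d. variables with bounded sub-exponential norm deviates from its expectation by more than $x\in(0,1]$ with probability at most $2e^{-c'nx^2}$.

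We first prove five lemmas under the assumptions of Theorem 3.1. In particular, $k+\log p=o(n)$.

**Lemma 1.** *Let $\lambda=t^2/2$, $\tau\le t/\sqrt n$ and $a=1+o(1)$, and let $b$ minimize $a(b-x)^2/2+P_{\lambda,\tau}(b)$. If $b=0$, then $|x|\le(1+o(1))t$. If $b\ne0$, then $(1-o(1))t\le|b|\le|x|$ and $|b-x|\le K\tau$.*

*Proof.* The case $\tau=0$ is hard thresholding. Let $\tau>0$, write $P=P_{\lambda,\tau}$, and take $x\ge0$, so that $0\le b\le x$. If $b=0$, then $ax^2/2\le P(x)\le\lambda$.

If $b>0$, then $a(x-b)=P'(b)$, and comparison with zero gives $ab^2/2\ge P(b)-bP'(b)$. With $y=b/(b+\tau)$,
$$P(b)-bP'(b)=\frac\lambda{\log2}\Big\{\log(1+y)-\frac{y(1-y)}{1+y}\Big\}\ge\frac{\lambda y^2}2,$$
because $\log(1+y)\ge y/(1+y)$. Hence $a(b+\tau)^2\ge\lambda$, so $b\ge t/2$ and $y=1-o(1)$. The equality above now gives $ab^2/2\ge(1-o(1))\lambda$. Finally, $P'(b)=\lambda\tau/\{(2b+\tau)(b+\tau)\log2\}\le K\tau$. □

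We drop the index $i$ for a generic observation and put $\Delta=(T-C)_+$. The hazard satisfies $0<h(x)\le1+x_+$ and $0<h'<1$, and $h''$ is bounded. Moreover $h$, $h'$ and $h''$ decay faster than any power as $x\to-\infty$.

**Lemma 2.** *Write $T=\alpha+S+\sqrt v\,\xi$, where $S\sim N(0,V_\infty-v)$, $\xi\sim N(0,1)$ and $C$ are independent. Let $e=\xi-\Delta/\sqrt v$. Then $\psi(e)=E(\xi\mid Y,\delta,S)$ and*
$$E\psi(e)^2=E\xi\psi(e)=E\psi'(e)=I(v)\in[c_0,1]. \tag{S.1}$$
*Furthermore, if $v,v'\in[0,V_\infty]$, $v\le R^2$ and $v'\le v+o(R^2)$, then*
$$w(v')-v'\le w(v)-v+o(R^2). \tag{S.2}$$
*This lemma uses only (A1).*

*Proof.* Given $S$ and $C$, we have $e=\min(\xi,x)$ with $x=(C-\alpha-S)/\sqrt v$. This gives the conditional expectation. Direct integration and $h'=h(h-x)$ show that the three conditional moments equal $\iota(x)$. The bounds follow from $\delta\le\psi'\le1$.

Next let $0<v<v'$. Write $T-\alpha=N_0+N_1+N_2$, with independent centered normal terms of variances $V_\infty-v'$, $v'-v$ and $v$. We follow Blachman's argument [2]. Set
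$$\zeta=E(N_2\mid Y,\delta,N_0,N_1)/v,\qquad \zeta'=E(N_1+N_2\mid Y,\delta,N_0)/v'.$$
Their variances are $1/w(v)$ and $1/w(v')$, and $\zeta$ is uncorrelated with $N_1$. Given $(Y,\delta,N_0)$, both $\zeta$ and $N_1/(v'-v)$ have conditional mean $\zeta'$. Thus $w(v)\zeta+N_1$ has variance $w(v)+v'-v$ and conditional mean $\{w(v)+v'-v\}\zeta'$. Jensen's inequality gives $w(v')\ge w(v)+v'-v$. So $w(v)-v$ is nondecreasing.

On the same space, take $\xi=N_2/\sqrt v$ and $\xi'=(N_1+N_2)/\sqrt{v'}$. Then $E(\xi-\xi')^2=2-2\sqrt{v/v'}$. The derivative of $h'(y-\Delta/\sqrt v)$ is bounded in $y$, and its derivative in $\log v$ is at most $K(1+|y|)$ in absolute value. The formula $I=E\psi'$ therefore gives $|I(v')-I(v)|\le K(v'/v-1)^{1/2}$.

Finally, suppose $v'\le v+\omega R^2$ with $\omega\to0$. If $v'\le v$, use monotonicity. If $v\le\sqrt\omega R^2$, use $w(v')\le v'/c_0=o(R^2)$. Otherwise $1<v'/v\le1+\sqrt\omega$, and the continuity bound applies. This proves (S.2). □

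Put $f=\lfloor k/\log p\rfloor$ and $\mathcal U=\{A\cup F:|F|\le f\}$. Then $|\mathcal U|\le(p+1)^f\le e^{2k}$, and every $U\in\mathcal U$ has at most $2k$ elements. Cyclic updates involve the triangular parts of the Gram matrix, which we bound directly.

**Lemma 3.** *With probability tending to one, all $\|X^j\|^2/n$ and $\|\varepsilon\|^2/n$ are $1+o(1)$, and for every $U\in\mathcal U$ the strictly lower triangular part of $n^{-1}[X_U,\varepsilon]^T[X_U,\varepsilon]$ has operator norm $o(1)$.*

*Proof.* Treat $\varepsilon$ as one more column. For unit vectors $a,a'$, the variable $\sum_{l<j}a_ja'_lX_{ij}X_{il}$ is a centered Gaussian quadratic form whose matrix has Frobenius norm at most one. Its sub-exponential norm is therefore bounded. Apply Bernstein's inequality with $x=\{(k+\log p)/n\}^{1/4}$, and take a union bound over $U$ and over $1/4$-nets for $a$ and $a'$. There are $e^{O(k)}$ terms. The column norms need only $p+1$ further terms. □

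**Lemma 4.** *With probability tending to one, the following holds for all $U\in\mathcal U$ and all $b$ supported in $U$. If $z$ is computed from $b$ and $\rho^2=\sigma^2+\min_{a\in\mathbb R}\|\beta-ab\|^2$, then*
$$\frac{\|X_U^T(z-X\beta)\|}n\le o(1)\rho,\qquad\frac{\|z-X\beta\|^2}n\le\sigma^2+w(\rho^2)-\rho^2+o(1)\rho^2. \tag{S.3}$$

*Proof.* In case (a), $z-X\beta=\sigma\varepsilon$ and Lemma 3 applies. Consider case (b).

*Step 1: a uniform law of large numbers.* Let $\xi,g,g'$ be linear forms in a row of $[X_U,\varepsilon]$, with coefficient vectors in the unit ball. Let $\rho\in[\sigma,\sqrt{V_\infty}]$, and let $\theta=(\theta_0,\theta_1,\theta_2)$ lie within distance $1/2$ of $\theta^*=(0,0,1)$. Put
$$e=\theta_2(\xi-\Delta/\rho)-\theta_0-\theta_1g, \tag{S.4}$$
and consider the functions $\delta$, $\psi(e)$, $g'\psi(e)$, $e\psi(e)$, $\psi(e)^2$ and $\psi'(e)$.

Write $H=1+|\xi|+|g|+|g'|$. We always have $e\le KH$ and $\Delta/\rho\le K(H+|e|)$, and $|e|\le KH$ when $\delta=1$. By the properties of $h$, each function and its derivatives in $\theta$ and $\log\rho$ are bounded by $KH^2$. Its derivatives in $\xi,g,g'$ are bounded by $KH$.

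Hence the expectations are $K$-Lipschitz in $\theta$, $\log\rho$ and the three coefficient vectors. So are the sample means, on the event of Lemma 3. By (A4), a net of fixed mesh for these parameters, over all $U$, has at most $e^{O(k)}\log p=e^{o(n)}$ points. Bernstein's inequality shows that all the sample means are uniformly within $o(1)$ of their expectations, with probability tending to one.

*Step 2: the three-parameter fit.* Given $b$, set
$$d=b/\|b\|,\qquad \beta^\perp=\beta-(\beta^Td)d,\qquad g_i=X_id,\qquad \xi_i=(X_i\beta^\perp+\sigma\varepsilon_i)/\rho.$$
If $b=0$, take $d=0$ and omit $g$ and $\theta_1$. Then $T=\alpha+(\beta^Td)g+\rho\xi$ is a decomposition as in Lemma 2, with $v=\rho^2$. Use the parameters
$$\theta_0=(a_0-\alpha)/s,\qquad\theta_1=(a_1\|b\|-\beta^Td)/s,\qquad\theta_2=\rho/s.$$
The standardized residual is (S.4). Up to a constant, the log likelihood of one observation is
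$$\delta(\log\theta_2-e^2/2)+(1-\delta)\log\{1-\Phi(e)\},$$
which is concave in $\theta$, as in [18]. Its expected gradient vanishes at the true value $\theta^*$.

The expected log likelihood is uniformly strongly concave. Indeed, there is $c'>0$ such that $P\{|a^T(1,g,\xi)|\le c'\}\le c_0/2$ for every unit vector $a$. Hence $E\,\delta\{a^T(1,g,\xi)\}^2\ge c'^2c_0/2$, and the term $-\delta e^2/2$ supplies the curvature.

The gradient is a linear combination, with bounded coefficients, of the functions in Step 1. So the sample log likelihood has a negative outward derivative on any fixed small sphere around $\theta^*$, for large $p$. By concavity a maximizer exists, and $\hat\theta=\theta^*+o(1)$ uniformly in $b$.

*Step 3: the working response.* The part of $X_i$ orthogonal to $(g_i,\xi_i)$ is independent of $(g_i,\xi_i,C_i)$. At $\theta^*$, Lemma 2 therefore gives $E\,X_i^T\psi_i(e_i)=I(\rho^2)\beta^\perp/\rho$. Let $y$ be the vector formed by the last term of (2.3). Steps 1 and 2 and (S.1) give
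$$\|X_U^Ty/n-\beta_U^\perp\|=o(\rho),\qquad\|y\|^2/n=w(\rho^2)+o(\rho^2).$$
Also $z-X\beta=y-X\beta^\perp+\hat s\hat\theta_1Xd$, where $\hat s\hat\theta_1=o(\rho)$ and $\|\beta^\perp\|^2=\rho^2-\sigma^2$. Expanding and using Lemma 3 proves (S.3). □

The *run restricted to $U$* is the algorithm with all coordinates outside $U$ held at zero. Define
$$u_\ell=(1+4\eta)t_\ell,\qquad R_\ell^2=\frac{nt_\ell^2}{2(1+\eta)^2L}.$$
Then $t_\ell=o(R_\ell)$, and
$$V(u_\ell)\le w(V(u_\ell))\le R_\ell^2. \tag{S.5}$$
For $u_\ell\ge\mu_1$, this follows from $w(V(u_\ell))\le k_*u_\ell^2$ and $(1+4\eta)^2(1+\eta)^2\le1+\gamma$. For $u_\ell<\mu_1$ we have $V(u_\ell)=\sigma^2$. The bound then follows from $t_\ell\ge(1+\eta)t^-$ in case (a), and from $w(\sigma^2)\le Kt_*^2$ in case (b).

**Lemma 5.** *With probability tending to one, the run restricted to any $U\in\mathcal U$ has the following properties.*

*(i) Throughout sweep $\ell$, the current vector $b'$ satisfies $\|z-Xb'\|^2\le(1+o(1))nR_\ell^2$.*

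*(ii) The output has support $A$, and in case (a) it satisfies the bound in Theorem 3.1 (ii).*

*Proof.* Work on the events of Lemmas 3 and 4, and put $G=X_U^TX_U/n$. Consider a sweep at level $t$ that takes $b$ to $b^+$. Let $x_j$ be the unpenalized minimizer when coordinate $j$ is visited. For any $\bar\beta$ supported in $U$,
$$x_j=\bar\beta_j+\frac1{G_{jj}}\Big\{\frac{(X^j)^T(z-X\bar\beta)}n-\sum_{l<j}G_{jl}(b^+_l-\bar\beta_l)-\sum_{l>j}G_{jl}(b_l-\bar\beta_l)\Big\}. \tag{S.6}$$

(i) Define
$$E_u(b)^2=\sum_{j:\ b_j\ne0\text{ or }|\beta_j|>u}(b_j-\beta_j)^2.$$
This is nonincreasing in $u$, and
$$\sigma^2+\|b-\beta\|^2\le V(u)+E_u(b)^2. \tag{S.7}$$
Taking $\bar\beta=\beta$ in (S.6) and using $\rho\le\sigma+\|b-\beta\|$ gives
$$\|x-\beta_U\|\le o(1)\{\sigma+\|b-\beta\|+\|b^+-\beta\|\}.$$
By Lemma 1, $|b_j^+-\beta_j|\le|x_j-\beta_j|+K\tau$ if $b_j^+\ne0$. If $b_j^+=0$ and $|\beta_j|>(1+\eta)t$, then $|\beta_j|\le K|x_j-\beta_j|$. Sum the squares, use $\tau\sqrt k=o(t)$, and apply (S.7) to $b^+$. After absorbing the term $o(1)E_{(1+\eta)t}(b^+)$, we obtain
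$$E_{(1+\eta)t}(b^+)\le o(1)\big\{\|b-\beta\|+V((1+\eta)t)^{1/2}+t\big\}. \tag{S.8}$$

Initially $E_{u_1}(0)=0$, because $u_1\ge\mu_k$. If $E_{u_\ell}(b)\le R_\ell$ before sweep $\ell$, then (S.5), (S.7) and (S.8) give $E_{(1+\eta)t_\ell}(b^+)=o(R_\ell)$, with an $o(1)$ factor that does not depend on $\ell$. Since $(1+\eta)t_\ell\le u_{\ell+1}$ and $R_\ell\le2R_{\ell+1}$, induction shows that $E_{u_\ell}(b)$ and $E_{u_\ell}(b^+)$ are $o(R_\ell)$ in every sweep.

Each coordinate of an intermediate vector $b'$ comes from $b$ or $b^+$, so $E_{u_\ell}(b')=o(R_\ell)$ too. Thus both $\rho^2$ and $\sigma^2+\|b'-\beta\|^2$ are at most $V(u_\ell)+o(R_\ell^2)$. By (S.3), Lemma 3 and (S.2),
$$\frac{\|z-Xb'\|^2}n\le w(\rho^2)-\rho^2+\sigma^2+\|b'-\beta\|^2+o(R_\ell^2)\le w(V(u_\ell))+o(R_\ell^2).$$
Now (S.5) proves (i).

(ii) At the start of the last $\lceil\log n\rceil$ sweeps, $\|b-\beta\|\le2R_M\le2\sqrt n\,t_*$.

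In case (b), $(1+\eta)t_*<\mu_1$ and $\sigma\le Kt_*$. So (S.8) reads $\|b^+-\beta\|\le o(1)(\|b-\beta\|+t_*)$, and the output is within $o(t_*)$ of $\beta$. The nonzero entries of both vectors are at least $t_*/2$ in magnitude, so their supports agree.

In case (a), condition on $X_A$. The coordinates of $\beta^\circ-\beta$ are centered normal with variances at most $(1+o(1))\sigma^2/n$. For $y=(\log p)^{1/4}$, we have $\sum_{j\le k}\exp\{-(\sqrt{\log j}+y)^2\}\to0$. A union bound therefore gives $\min_{j\in A}|\beta_j^\circ|\ge t^+-o(1)t^-$ with probability tending to one. The irrelevant columns are independent of $Y-X\beta^\circ$, so with probability tending to one also
$$\max_{j\notin A}|(X^j)^T(Y-X\beta^\circ)|/\|X^j\|^2\le(1+o(1))t^-.$$
Put $x_j^\circ=\beta_j^\circ+(X^j)^T(Y-X\beta^\circ)/\|X^j\|^2$. By (3.2), $|x_j^\circ|\le(1-\eta/2)t_*$ off $A$. On $A$, we have $x_j^\circ=\beta_j^\circ$ and $|x_j^\circ|\ge(1+\eta)t_*$.

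Take $\bar\beta=\beta^\circ$ in (S.6). Then $\|x-x_U^\circ\|\le o(1)(\|b-\beta^\circ\|+\|b^+-\beta^\circ\|)$. If exactly one of $b_j^+$ and $\beta_j^\circ$ is zero, these margins and Lemma 1 give $|b_j^+-\beta_j^\circ|\le K|x_j-x_j^\circ|$. If both are nonzero, the difference is at most $|x_j-x_j^\circ|+K\tau$. Consequently
$$\|b^+-\beta^\circ\|\le o(1)\|b-\beta^\circ\|+K\tau\sqrt k.$$
The starting distance is at most $K\sqrt n\,t_*$, since $\|\beta^\circ-\beta\|\le o(1)\sigma$ by Lemma 3. After $\lceil\log n\rceil$ sweeps, the distance is at most $K\tau\sqrt k+t_*/n=o(t_*)$. The supports agree as before. □

**Proof of Theorem 3.1.** It remains to show that at most $f$ irrelevant coordinates ever become nonzero. The actual run then equals a restricted run, and Lemma 5 applies. The decoupling is related to that of [21, 22], where all irrelevant columns are removed and none may enter. Here we remove one column at a time and allow some to enter, which replaces $\log p$ by $\log(p/k)$.

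For $j\notin A$, run the algorithm with coordinate $j$ held at zero. Let $r_{j\ell}$ be its residual when the turn of $j$ comes in sweep $\ell$, and set $r_{j\ell}=0$ if that run has stopped. This vector is independent of $X^j$. Call $j$ *exceptional* if, for some $\ell$,
$$|(X^j)^Tr_{j\ell}|>\sqrt{2(1+\eta)L}\,\|r_{j\ell}\|.$$
The expected number of exceptional indices is at most $Mpe^{-(1+\eta)L}\le Mkp^{-\eta c_0}$. Since $f+1>k/\log p$, Markov's inequality shows that there are at most $f$ of them with probability tending to one.

Now let $j$ be one of the first $f+1$ irrelevant coordinates to become nonzero in the actual run, and let this first happen in sweep $\ell$. Until that moment the run agrees with the run that omits $j$, so its residual is $r_{j\ell}$. It also agrees with the run restricted to some $U\in\mathcal U$. Lemmas 1, 3 and 5 give
$$\frac{|(X^j)^Tr_{j\ell}|}{\|r_{j\ell}\|}\ge(1-o(1))\frac{\sqrt n\,t_\ell}{R_\ell}=(1-o(1))(1+\eta)\sqrt{2L}.$$
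So $j$ is exceptional. Hence $f+1$ irrelevant coordinates cannot all enter. □

**Proof of Theorem 3.2.** The proof combines a union bound of sample-compression type [10] with a change of measure. Condition on the random seed. Label the $k$ nonzero coefficients, so that $B$ is a fixed set of labels whose positions are random. Put $c_2=\gamma^3c_1/6$ and $m=\lceil kp^{-c_2}\rceil$. By (A3), $m+q=o(k_*)$.

*Step 1: deleting the columns that were not admitted.* For $D\subset B$, define the *reduced run* by removing from the competition all blocks that meet $B\setminus D$. It does not use the columns in $B\setminus D$, although they still contribute to the response. Let $\mathcal E_D$ be the event that the reduced run admits all of $D$.

Suppose that the actual run admits at least $m$ members of $B$. Let $D$ consist of those admitted up to and including the first step at which their number reaches $m$. Then $m\le|D|<m+q$. Removing blocks that did not win changes neither the other scores nor the winner, so the reduced run makes the same choices up to that step. Hence $\mathcal E_D$ occurs. It suffices to prove
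$$\sum_{D\subset B:\ m\le|D|<m+q}P(\mathcal E_D)\to0. \tag{S.9}$$

*Step 2: a null model.* Fix $D$ and put $d=|D|$. Let $P_0$ be the joint law of the positions and the reduced data when the columns in $D$ are replaced by independent normal columns, leaving the responses unchanged. Condition on the positions of $A\setminus D$. Under $P_0$, the reduced run is then independent of the positions of $D$, which are uniform among the remaining $p-k+d$ places. At most $N$ covariates are admitted, so
$$P_0(\mathcal E_D)\le\{N/(p-k)\}^d. \tag{S.10}$$

*Step 3: the likelihood ratio.* Condition on all positions. For one observation, put $g=X_D\beta_D/\|\beta_D\|$ and $\xi=(X_B\beta_B+\sigma\varepsilon)/\sqrt{V(u)}$. Their correlation $r$ satisfies
$$r^2I(V(u))=\frac{\|\beta_D\|^2}{w(V(u))}\le\frac d{k_*}.$$
Since $I\ge c_0$, we have $r=o(1)$ uniformly in $D$. Under $P_0$, where $g$ is computed from the replaced columns, $g$ and $\xi$ are independent. If $\xi$ and $C$ were observed, the likelihood ratio of one reduced observation would be
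$$(1-r^2)^{-1/2}\exp\Big\{\frac{2rg\xi-r^2(g^2+\xi^2)}{2(1-r^2)}\Big\}=1+rg\xi+O(r^2)\quad\text{in }L^3(P_0).$$
The actual ratio $\Lambda$ is its conditional expectation given the reduced observation. Apply Lemma 2 with $S=X_{A\setminus B}\beta_{A\setminus B}$. It gives $\Lambda=1+rg\psi(e)+O(r^2)$ in $L^3(P_0)$, where $E_0g^2\psi(e)^2=I(V(u))$.

For $y\ge-1$,
$$(1+y)^{1+\gamma}\le1+(1+\gamma)y+\tfrac12\gamma(1+\gamma)y^2+K|y|^3.$$
Since $E_0\Lambda=1$, it follows that
$$\log E_0\Lambda^{1+\gamma}\le\tfrac12\gamma(1+\gamma)r^2I(V(u))+Kr^3\le(1+o(1))\frac{\gamma(1+\gamma)d}{2k_*}.$$

*Step 4: the union bound.* Given the positions, the observations are independent. Hölder's inequality and (S.10) give
$$\log P(\mathcal E_D)\le\gamma d\Big\{(1+o(1))\frac n{2k_*}-\frac1{1+\gamma}\log\frac{p-k}N\Big\}\le-\frac{\gamma^3}3\,d\log\frac pN\le-2c_2d\log p.$$
The middle inequality uses the bound on $n$ and $1/(1+\gamma)-(1-\gamma)\ge\gamma^2/2$. For $d\ge m$, there are at most $(ek/d)^d\le(ep^{c_2})^d$ sets $D$ of size $d$. The sum in (S.9) is therefore at most $\sum_{d\ge1}(ep^{-c_2})^d\to0$. □

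**Proof of Theorem 3.3.** We distinguish two cases, passing to subsequences if necessary.

*Case 1: $n_2<(1-\gamma/2)n_*$.* Here $n_*=n_1$. Under (b) this case holds for all large $p$, because $n_2=O(\log p)$.

Take $B$ as in Theorem 3.2. Under (a), we have $k_*\le\sigma^2/\mu_1^2+|B|$ and $2L\sigma^2/\mu_1^2\le n_2$, so $|B|\ge\gamma k_*/2$. Under (b), we have $c_0k_*\le K_0^2+|B|$ and $k_*\to\infty$. In both cases $|B|\ge c'k_*$. Hence $n=O(k\log p)$, and (A3) gives $|B|\ge k/\log p$ for large $p$.

If $N\le kp^c$, then $N\le p^{1-c_0/2}$ and $\log(p/N)\ge(1-\gamma/2)L$. Thus $n\le2(1-\gamma/2)k_*\log(p/N)$. By Theorem 3.2, with probability tending to one some member of $B$ is never admitted, and $A$ is not selected.

In coordinate descent, a coefficient that enters during a sweep stays nonzero until that sweep ends. By the stopping rule in Step 3, each sweep admits at most $n+1$ covariates. So $p^{c/2}$ sweeps stay within the budget $kp^c$.

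*Case 2: $n_2\ge(1-\gamma/2)n_*$.* Then (a) holds and $\sigma>0$. We show that every selector $\hat A$ fails. A selector may ignore observations, so we can take $n=\lfloor(1-\gamma)n_*\rfloor$. Then $\log p=o(n)$ and $n\le(1-\gamma/2)n_2$.

The variables $Z_l=(X^l)^T\varepsilon/\|\varepsilon\|$ are independent standard normal. Moving the coefficient $\beta_i$ from $i\in A$ to $l\notin A$ changes the residual sum of squares by
$$\beta_i^2\|X^i-X^l\|^2+2\sigma\|\varepsilon\|\beta_i(Z_i-Z_l).$$
With probability tending to one, $\|\varepsilon\|^2=(1+o(1))n$ and $\|X^i-X^l\|^2=(2+o(1))n$ for all pairs. The move then does not lower the likelihood if
$$\operatorname{sgn}(\beta_i)(Z_l-Z_i)\ge(1+o(1))|\beta_i|\sqrt n/\sigma. \tag{S.11}$$

Let $j$ attain the maximum in $n_2$. For the $j$ smallest coefficients, the right side of (S.11) is at most $(1+o(1))\sqrt{1-\gamma/2}\,(\sqrt{2\log p}+\sqrt{2\log j})$. Fix an integer $H$. With probability tending to one, one of these coefficients has $-\operatorname{sgn}(\beta_i)Z_i\ge\sqrt{2\log j}-o(\sqrt{\log p})$, and at least $H$ irrelevant indices have $\operatorname{sgn}(\beta_i)Z_l\ge(1-o(1))\sqrt{2\log p}$. So the event $\mathcal H$ that at least $H$ moves do not lower the likelihood has probability tending to one.

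Let $\mathcal B$ be the set of rearrangements of $\beta$, and let $p_b$ be the density of the data under $b$. Write $b\to b'$ if $b'$ results from $b$ by one move. When $b$ is the true vector, $p_b\le H^{-1}\sum_{b':\,b\to b'}p_{b'}$ on $\mathcal H$. Given $b'$ and $\hat A$, at most one $b$ with support $\hat A$ satisfies $b\to b'$. Therefore
$$P(\hat A=A,\ \mathcal H)\le\frac1{H|\mathcal B|}\sum_{b'\in\mathcal B}\int p_{b'}=\frac1H.$$
Since $H$ is arbitrary, $P(\hat A=A)\to0$. □
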